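# Sharp entropy asymptotics for a recursive Laplace transform inversion method

Claude

*Autonomous unpublished manuscript*

**Abstract** Walker (2017) inverts the Laplace transform of a probability distribution by a stochastic recursion, with weak convergence as the guarantee. This paper finds the size of the error in relative entropy. We take a gamma start, weights of order $n^{-\gamma}$ with $2/3<\gamma<1$, and a target which has a finite mean, finite divergence from the start, and a density of power order at the origin. Almost surely, the error after $n$ steps eventually lies between two values of a deterministic penalized entropy functional, up to a remainder $o((\log n)^{-3})$. For positive densities with smooth light tails and a suitably regularly varying Mellin spectrum, this gives the rate together with its constant. Kinks in such a density give an explicit multiple of $(\log n)^{-3}$. For the uniform target the exact order is $(\log n)^{-2}$.

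**Keywords** Recursive estimation · Relative entropy · Mellin transform

## 1 Introduction

A distribution $G$ on $(0,\infty)$ is often known only through its Laplace transform
$$F(x)=\int_0^\infty e^{-xt}\,dG(t),$$
and one would like an approximation to $G$ which is itself a distribution. Walker (2017) obtains one by noting that $p=-F'$ is a mixture of the exponential densities $k(x|t)=te^{-xt}$. Write $p_Q(x)=\int k(x|t)\,dQ(t)$, so that $p=p_G$. The method draws $x_1,x_2,\ldots$ independently from $p$ and runs the recursion of Newton (2002),
$$g_n(t)=g_{n-1}(t)\left\{1-w_n+w_n\frac{k(x_n|t)}{p_{n-1}(x_n)}\right\}.\tag{1}$$
Here $G_n$ is the distribution with density $g_n$, and $p_n=p_{G_n}$. Walker's main result is that $G_n\to G$ weakly, almost surely.

Our aim is to find the error of $g_n$, from above and from below, for an individual target and along almost every run. The error is measured by the Kullback–Leibler divergence $K(G,G_n)=\int\log(dG/dG_n)\,dG$. We work with $w_n\asymp n^{-\gamma}$, $2/3<\gamma<1$, and with targets which have a finite mean and a density of power order at the origin.

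Theorem 1 reduces the question to a deterministic variational problem. Theorem 2 solves that problem asymptotically for a gamma start and a class of positive densities $g$ of finite smoothness. For these, $K(G,G_n)$ is asymptotic to twice the squared $L_2$ norm of the part of $\sqrt g$ which lies above the Mellin frequency $(1-\gamma)\pi^{-1}\log n$. Theorem 3 treats the uniform distribution.

Sect. 2 reviews what is known about (1), and Sect. 3 sets out the assumptions and the variational problem. Examples are in Sect. 4, and the theorems and their proofs are in Sect. 5.

## 2 Current convergence results

The argument in Walker (2017) uses a gamma $G_0$, weights with $\sum w_n=\infty$ and $\sum w_n^2<\infty$, and a target with $G\ll G_0$ and $\mathrm E\,x_1<\infty$. It gives no rate. One of its steps bounds the square of a sum of increments by the sum of their squares, which is not valid in general, so we do not rely on it.

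For general kernels, Tokdar et al. (2009) prove almost sure weak convergence under a uniform moment bound on likelihood ratios. They use $K(G,G_n)$ as a Lyapunov function, and so shall we. On a compact parameter set, Martin and Tokdar (2009) obtain the Hellinger rate $n^{-(1-\gamma)/2}$ for $2/3<\gamma<1$. This rate is for the mixture $p_n$, not for $g_n$. Dixit and Martin (2023) weaken the likelihood ratio condition, for weights of order $1/n$ and a compact parameter set.

Martin (2012) gives rates for the mixing distribution when the support is a known finite set. More recently, and again with compact parameter sets, Favaro and Fortini (2026a) give a Wasserstein rate in deconvolution and Favaro and Fortini (2026b) give Hellinger and regret rates for Poisson mixtures. All these rates are upper bounds, and none covers the exponential kernel on $(0,\infty)$. We know of no earlier exact asymptotics for the error of the mixing density under (1).

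Two other lines of work are related. Iterations of mirror descent type have been compared with entropy penalization through upper bounds; see Burger et al. (2020) and Paik et al. (2025). And it has long been understood that inexact Laplace data determine only a logarithmically wide band of Mellin frequencies (McWhirter and Pike 1978). Rebafka and Roueff (2015) obtain logarithmic minimax rates for exponential mixtures by a series estimator.

## 3 New error bounds

We write $a\asymp b$ if $a/b$ lies between positive constants, and $a\sim b$ if $a/b\to1$. The standing assumptions are as follows.

**(A1)** $G$ has a finite mean, and on some interval $(0,t_0)$ it has a density with $g(t)\asymp t^{\beta-1}$, where $\beta>0$.

**(A2)** The weights $w_n\in(0,1)$ are deterministic and $w_n\asymp n^{-\gamma}$, where $2/3<\gamma<1$. The density $g_0$ is bounded below by a positive multiple of a gamma density.

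Away from the origin, (A1) allows atoms, gaps and singular parts. Define
$$\phi_n=\log(g_n/g_0),\qquad L_n=\int\phi_n\,dG,\qquad H(Q)^2=\int_0^\infty(\sqrt{p_Q}-\sqrt p)^2\,dx .$$
So $L_n$ is the information about $G$ gained in $n$ steps. We compare it with
$$S(R)=\inf_Q\{K(Q,G_0)+R\,H(Q)^2\},\tag{2}$$
the infimum being over all distributions on $(0,\infty)$. This is a version of the index of resolvability of Barron and Cover (1991). Theorem 1 places $L_n$ between $S(n^{1-\gamma-\epsilon})$ and $S(n^{1-\gamma+\epsilon})$, with a small additive remainder and no multiplicative constant.

The absence of a constant is what gives information on the error. If $K(G,G_0)<\infty$, then $K(G,G_n)=K(G,G_0)-L_n$, and so the error is described by
$$\mathcal E(R)=K(G,G_0)-S(R)\ge0.\tag{3}$$

To evaluate $\mathcal E$ we use the Mellin tail of $\sqrt g$,
$$\Psi(\Omega)=\frac1\pi\int_{|\xi|>\Omega}\left|\int_0^\infty t^{-1/2-\mathrm i\xi}\sqrt{g(t)}\,dt\right|^2d\xi ,\tag{4}$$
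and a further assumption, needed only for Theorem 2.

**(A3)** $G$ has finite moments of all positive orders and a continuous, strictly positive density $g$. Outside a bounded interval, $u\mapsto\log g(e^u)$ is infinitely differentiable, and it and each of its derivatives are $O(|u|+e^u)$.

## 4 Illustrations

In each example $G_0$ is any gamma distribution and the weights satisfy (A2). This includes the choice $w_n=(n+1)^{-0.7}$ made by Walker (2017).

*Example 1* Let $g$ satisfy (A1) and (A3), and be smooth on each side of points $t_1,\ldots,t_m$, up to those points. Suppose $g'$ has a jump $d_l\ne0$ at $t_l$. The derivative of $y(u)=\{e^ug(e^u)\}^{1/2}$ then has the jump $J_l=t_l^{3/2}d_l/\{2\sqrt{g(t_l)}\}$ at $\log t_l$. Integration by parts shows that the inner integral in (4) is
$$-\xi^{-2}\sum_lJ_l\,t_l^{-\mathrm i\xi}+O(|\xi|^{-3}).$$
The oscillating cross terms contribute $O(\Omega^{-4})$ to (4), so $\Psi(\Omega)\sim 2\sum_l J_l^2/(3\pi\Omega^3)$. Since $1/(1-\gamma)>3$, Theorem 2 gives
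$$(\log n)^3K(G,G_n)\longrightarrow\frac{\pi^2}{6(1-\gamma)^3}\sum_{l=1}^m\frac{t_l^3d_l^2}{g(t_l)}\quad\text{a.s.}\tag{5}$$
The limit is not random and does not depend on which gamma start is used.

*Example 2* Let $G$ be uniform on $(0,1)$, the target in Walker's third example. Here $\mathrm E\,x_1=\infty$, so his convergence argument does not apply. Theorem 3 gives $K(G,G_n)\asymp(\log n)^{-2}$ almost surely. By Pinsker's inequality, $\int|g_n-g|\,dt=O(1/\log n)$.

*Example 3* Let $G$ be a gamma distribution, as in Walker's first example. Then $\mathcal E(R)$ decreases faster than any power of $\log R$; see the remark after the proof of Theorem 2. Hence $K(G,G_n)=O((\log n)^{-\nu})$ almost surely for each $\nu<1/(1-\gamma)$. For this target we obtain only an upper bound.

## 5 Convergence of (1)

We first prove six lemmas, under (A1) and (A2). The letters $C,c$ denote positive constants which may change from line to line. They may depend on the sample path, except in Lemma 1(i), statement (C) below, and Lemmas 2 and 3.

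From (A1),
$$p(x)\asymp(1+x)^{-1-\beta},\qquad F(x)=\int_x^\infty p\asymp(1+x)^{-\beta}.\tag{6}$$
Put $\theta_i=w_i/\{(1-w_i)p_{i-1}(x_i)\}$. Then
$$\log(g_i/g_{i-1})=\log(1-w_i)+\ell_i,\qquad \ell_i(t)=\log\{1+\theta_ik(x_i|t)\}\ge0.\tag{7}$$
In particular, for $i\le n$,
$$p_n\ge p_i\exp\Big(-C\sum_{i<l\le n}w_l\Big).\tag{8}$$

**Lemma 1** (i) *For $n\ge2$, $\phi_n(t)\le C(\log n+t+|\log t|)$. Hence $L_n\le C\log n$.*

(ii) *Almost surely, $n^{-2}\le x_n\le n^{2/\beta}$ for all large $n$, and $\log\theta_n\le Cn^{1-\gamma}$. Also $\sum_{i\le n}\ell_i(t)\le Cn^{1-\gamma}$ whenever $t\le1$ or $t\ge n^4$.*

*Proof* Since $t\ell_i'(t)\le1$, we have $\phi_n\ge\phi_n(t)-1$ on $[te^{-1/n},t]$. As $\int e^{\phi_n}dG_0=1$, it follows that
$$\phi_n(t)\le1-\log G_0[te^{-1/n},t].$$
The lower bound on $g_0$ and (A1) now give (i).

The bounds on $x_n$ follow from (6) and the Borel–Cantelli lemma. The bound on $\theta_n$ follows from (8) and $p_0(x)\ge c(1+x)^{-C}$. If $t\ge n^4$, or if $t\le\exp(-C_1n^{1-\gamma})$ with $C_1$ large, these bounds give $\sum_{i\le n}\theta_ite^{-x_it}\le C$. For the remaining $t\le1$, use (i) and (7). □

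From now on $N$ is a power of two and $B_N=\{N+1,\ldots,2N\}$. Fix any $\sigma\in(\gamma-1/3,\gamma)$ and set
$$\delta=\gamma-\tfrac23,\qquad T=N^{1-\gamma}=N^{1/3-\delta},\qquad X=N^{(1/3+\delta)/\beta},\qquad Y=N^{\sigma/\beta}.$$
Then $X=o(Y)$, $\sum_{i\in B_N}w_i\asymp T$, $TF(X)\asymp N^{-2\delta}$ and $N^{-\gamma}T^2=N^{-3\delta}$. Almost surely, the following holds for all large $N$.

**(C)** Let $y=Y$, or let $y$ be a power of two in $[1,Y]$. Every interval of integers $I\subset(N/2,2N]$ with $|I|\ge N^\gamma$ contains at least $c|I|y^{-\beta}$ indices with $x_i\in[y,2y]$.

Indeed, by (6) and Chernoff's bound, each of these polynomially many events fails with probability at most $\exp(-cN^{\gamma-\sigma})$.

The next two lemmas control the denominator in (1). Write $\rho_i=p/p_{i-1}$.

**Lemma 2** *Almost surely, for all large $N$ and all $x\le X$,*
$$\max_{i\in B_N}\rho_i(x)\le CT\qquad\text{and}\qquad\sum_{i\in B_N}w_i\rho_i(x)\le CT.$$

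*Proof* Let $y$ be the least power of two with $y\ge\max(x,1)$. Since $p_{i-1}$ is decreasing, (6) gives $\rho_i(x)\le C\rho_i(y)$.

Divide $(N/2,2N]$ into consecutive intervals $I_0,I_1,\ldots$ with lengths between $N^\gamma$ and $3N^\gamma$. Put $r_s=\max_{i\in I_s}\rho_i(y)$ and $M=N^\gamma y^{-\beta}$. By (8), $\rho_i(y)\ge cr_s$ for $i\in I_{s-1}$. If also $x_i\in[y,2y]$, then $\theta_ik(x_i|1/y)\ge cr_s/M$. So (C) gives
$$\sum_{i\in I_{s-1}}\ell_i(1/y)\ge cM\log(1+cr_s/M)\ge c\min(r_s,M).$$
By Lemma 1(i) and (7), the sum of the left side over $s$ is at most $CT$. But $M\ge cN^{1/3}$ and $T=o(N^{1/3})$, so every minimum equals $r_s$. Thus $\sum_{s\ge1}r_s\le CT$. Both claims follow, since each $I_s$ has bounded total weight. □

**Lemma 3** *There is a constant $A$ such that, almost surely, for all large $N$:*

(i) *$p_n(Y)\ge N^{-A}$ for $N\le n\le2N$;*

(ii) *if $Z\in\{X,Y\}$, $i\in B_N$, $x_i>Z$ and $t\ge(\log N)^2/Z$, then $\ell_i(t)\le e^{-Zt/4}$.*

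*Proof* Choose $1=\mu_0>\mu_1>\cdots>\mu_r=\gamma$ with gaps at most $(\gamma-\sigma)/2$. We show by induction on $s$ that there are a constant $A_s$, independent of $n$ and $N$, and an index $i_s\ge0$ with
$$0\le n-i_s\le2N^{\mu_s}\qquad\text{and}\qquad p_{i_s}(Y)\ge N^{-A_s}.$$
For $s=0$ take $i_0=0$.

Given $i_s$, let $U=\{t:k(Y|t)\ge N^{-A_s}/2\}$. As $k(Y|t)\le1$, we have $G_{i_s}(U)\ge N^{-A_s}/2$. As $tk(Y|t)\le1$, for $t\in U$ and $x\le2Y$ we have
$$k(x|t)\ge k(Y|t)^2/t\ge k(Y|t)^3\ge N^{-3A_s}/8.$$
Put $A_{s+1}=3A_s+1$ and suppose that no index $i_{s+1}$ exists. Then $p_i(Y)<N^{-A_{s+1}}$ throughout $[n-2N^{\mu_{s+1}},n]$, and $i_s$ precedes this range. By (C), at least $cN^{\mu_{s+1}-\sigma}$ indices $i\in(i_s,n]$ have $x_i\in[Y,2Y]$ and $p_{i-1}(x_i)<N^{-A_{s+1}}$. For each of them, $\ell_i\ge1$ on $U$. Therefore
$$0\ge\log G_n(U)\ge-C\log N-CN^{\mu_s-\gamma}+cN^{\mu_{s+1}-\sigma},$$
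which is false for large $N$. This completes the induction, and (i) follows from the case $s=r$ and (8).

For (ii), note that $p_{i-1}$ is log-convex, with $p_{i-1}(Z/2)\le1$ and $p_{i-1}(Z)\ge N^{-A}$. Hence $p_{i-1}(x)\ge N^{-2Ax/Z}$ for $x\ge Z$. For the stated $t$ and large $N$, this gives
$$\ell_i(t)\le te^{-x_it/2}\le(4/x_i)e^{-x_it/4}\le e^{-Zt/4}.\qquad\square$$

For an interval $I\subset B_N$, define $\phi_I=\sum_{i\in I}\log(g_i/g_{i-1})$ and
$$D_I=\sum_{i\in I}w_i\left\{\int_0^X\frac{(p-p_{i-1})^2}{p_{i-1}}\,dx+\int_X^\infty(p+p_{i-1})\,dx\right\}\ \ge\ \sum_{i\in I}w_iH(G_{i-1})^2.\tag{9}$$
The next lemma holds for all $Q$ at once, so $Q$ may later depend on the sample.

**Lemma 4** *Almost surely, for all large $N$, all intervals $I\subset B_N$ and all distributions $Q$,*
$$\Big|\int\phi_I\,dG-D_I\Big|\le CN^{-\delta/2},\tag{10}$$
$$\Big|\int\phi_I\,d(Q-G)\Big|\le C\big\{H(Q)\sqrt{TD_I}+TH(Q)^2+N^{-\delta/2}\big\}.\tag{11}$$

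*Proof* Let $m(t)=t+t^{-\beta}\ge1$. By (6), $k(x|t)\le Cm(t)p(x)$ for all $x$ and $t$. Put
$$h(x)=\mathbf 1(x\le X)\sum_{i\in I}w_i\{\rho_i(x)-1\},\qquad e(t)=\min\{T,N^{-\delta}m(t)\}.$$
Lemma 2 gives $|h|\le CT$. The main step is to show that, for all $t>0$,
$$\Big|\phi_I(t)-\int k(x|t)h(x)\,dx\Big|\le Ce(t).\tag{12}$$
For $t>(2N)^4$ we have $e(t)=T$, and (12) follows from Lemma 1(ii). So let $t\le(2N)^4$.

Write $\ell_i^\circ=\ell_i\mathbf 1(x_i\le X)$, and let $\mathrm E_{i-1}$ denote expectation given $x_1,\ldots,x_{i-1}$. With all sums over $i\in I$, the difference in (12) equals
$$\sum\{\log(1-w_i)+w_i\}+\Big\{\sum_{x_i>X}\ell_i-e^{-Xt}\sum w_i\Big\}+\sum\Big\{\mathrm E_{i-1}\ell_i^\circ-w_i\int_0^Xk\rho_i\,dx\Big\}+M_I(t),$$
where $M_I=\sum(\ell_i^\circ-\mathrm E_{i-1}\ell_i^\circ)$.

The first term is $O(N^{-\gamma}T)$, and so is $O(e(t))$. The second is $O(N^{-1})$ for $t\ge(\log N)^2/X$, by Lemma 3(ii). For smaller $t$ it is $O(T)$ by Lemma 1(ii), and there $e(t)=T$.

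For the third term, put $z_i(x)=w_ik(x|t)/\{(1-w_i)p_{i-1}(x)\}$, so that $\mathrm E_{i-1}\ell_i^\circ=\int_0^X\log(1+z_i)\,p\,dx$. Lemma 2 gives $z_i\le CN^{-\gamma}Tm(t)$ on $[0,X]$ and $\sum\int_0^Xz_ip\,dx\le CT$. Hence
$$\sum\int_0^Xz_i^2\,p\,dx\le CN^{-3\delta}m(t).$$
Since $0\le z-\log(1+z)\le z^2/2$, the third term is $O(N^{-3\delta}m(t))$. It is also $O(T)$.

For $M_I$ we use the inequality of Freedman (1975): a martingale started at zero, with increments bounded by $B$ and predictable variation at most $V$, satisfies
$$\mathrm P(|M|\ge z)\le2\exp\{-z^2/(2V+2Bz)\}.$$
Discard the summands from the first index $i\in B_N$ at which $p_{i-1}(Y)<N^{-A}$, or at which a bound of Lemma 2 fails for the indices up to $i$. This rule is predictable, and almost surely it discards nothing when $N$ is large.

By the preceding bounds we may take $B=V=CN^{-3\delta}m(t)$. So $|M_I(t)|>N^{-\delta}m(t)$ has probability at most $2\exp(-cN^\delta)$. Also $\ell_i^\circ\le\log(1+tN^A)\le C\log N$, so we may instead take $B=C\log N$ and $V=CT\log N$. So $|M_I(t)|>T$ has probability at most $2\exp(-cT/\log N)$.

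A union bound and the Borel–Cantelli lemma now give $|M_I|\le e$ for all $I$, at all points of a grid of mesh $N^{-A-2}$ in $(0,(2N)^4]$. Since $|\partial k/\partial t|\le1$, we have $|M_I'|\le2N^{A+1}$. Comparison with the next grid point to the right gives $|M_I(t)|\le Ce(t)$ throughout, and (12) is proved.

We next integrate (12). For any set $E$, $\int_Ep_Q\le2\int_Ep+2H(Q)^2$. Also
$$Q(t>s)\le C\int_0^{1/s}p_Q\,dx,\qquad Q(t<s)\le C\int_{1/s}^\infty p_Q\,dx.$$
With (6), these give $Q(m>z)\le C\{1/z+H(Q)^2\}$. Therefore
$$\Big|\int\phi_I\,dQ-\int hp_Q\,dx\Big|\le C\int e\,dQ\le C\{N^{-\delta}\log N+TH(Q)^2\}.$$
Direct calculation gives $\int hp\,dx=D_I-2F(X)\sum w_i$, and (10) follows on taking $Q=G$.

Finally, by the Cauchy–Schwarz inequality and Lemma 2,
$$\int h^2p\,dx\le\int_0^X\Big(\sum w_i\rho_i\Big)\Big(\sum w_i\frac{(\rho_i-1)^2}{\rho_i}\Big)p\,dx\le CTD_I.$$
Write $p_Q-p=2v\sqrt p+v^2$, where $v=\sqrt{p_Q}-\sqrt p$. Then
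$$\Big|\int h(p_Q-p)\,dx\Big|\le CH(Q)\sqrt{TD_I}+CTH(Q)^2,$$
which proves (11). □

In what follows a function of $t$ is also regarded as a function of $u=\log t$. Unless $dt$ is shown, derivatives, convolutions, norms and the Fourier transform $\hat f(\xi)=\int e^{-\mathrm i\xi u}f(u)\,du$ refer to $u$. Fix a real even Schwartz function $\kappa$ such that $\hat\kappa$ equals 1 near zero and vanishes outside $[-1,1]$. Dilations are written $\kappa_\Omega(u)=\Omega\kappa(\Omega u)$.

**Lemma 5** *If $f$ is continuous and $f,\hat f$ are integrable, then for all $\Omega>0$ and all $Q$,*
$$\Big|\int f\,d(Q-G)\Big|\le\|f\|_1\,\Omega e^{\pi\Omega/2}H(Q)+\int_{|\xi|>\Omega}|\hat f|\,d\xi .$$

*Proof* We have
$$\int x^{-\mathrm i\xi}p_Q\,dx=\Gamma(1-\mathrm i\xi)\int t^{\mathrm i\xi}dQ,\qquad|\Gamma(1-\mathrm i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi|\xi|}.$$
Since $\int|p_Q-p|\,dx\le2H(Q)$, it follows that $|\int t^{\mathrm i\xi}d(Q-G)|\le2\min\{1,e^{\pi|\xi|/2}H(Q)\}$. Now apply Fourier inversion. □

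The error $N^{-\delta/2}$ in (11) is not small for the early blocks. These are handled by smoothing.

**Lemma 6** *Fix $M,\eta>0$ and $0<\nu<1/(1-\gamma)$. Almost surely, for all large $j$, all $n\le j^M$ and all $Q$ with $H(Q)\le e^{-\eta j}$,*
$$\Big|\int\phi_n\,d(Q-G)\Big|\le j^{-\nu}.$$

*Proof* Choose $\mu<1$ close to 1, and $\sigma$ close to $\gamma$, so that
$$2+\mu\{\sigma/(1-\gamma)-1\}>\nu.$$
Put $\Omega=\eta j/\pi$, and call a quantity negligible if it is $O(\Omega^{-r})$ for every $r$. Constants integrate to zero against $Q-G$, so we may replace $\phi_n$ by $\sum_{i\le n}\ell_i$.

Let $a_i=\log(e+\theta_i/x_i)$, so that $a_i\le Ci^{1-\gamma}$ by Lemma 1. With $s=x_ie^u$ and $q=1-e^{-\ell_i}$,
$$q\le\ell_i\le\min(a_i,e^{a_i}se^{-s}),\qquad\ell_i'=q(1-s),\qquad q'=q(1-q)(1-s).$$
Hence $\|\ell_i\|_1\le Ca_i^2$ and, by induction, $|\ell_i^{(r)}|\le C_rq(1+s)^r\le C_ra_i^r$ for $r\ge1$. Moreover $\ell_i''=q(1-q)(1-s)^2-qs$, so
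$$|\ell_i''|\le\ell_i''+2qs\le\ell_i''-2\ell_i'+2\ell_i.$$
Integration by parts then gives, for $\alpha\ge0$,
$$\int|\ell_i''|e^{\alpha u}du\le(\alpha^2+2\alpha+2)\int\ell_ie^{\alpha u}du.\tag{13}$$

By Lemma 5, the functions $\ell_i*\kappa_\Omega$, $i\le n$, make a negligible total contribution. If $a_i\le j^\mu$, then $\|\ell_i-\ell_i*\kappa_\Omega\|_\infty\le C_r(a_i/\Omega)^r$ is negligible too, because all moments of $\kappa$ of positive order vanish.

It remains to treat the indices with $a_i>j^\mu$. Each lies in a block $B_N$ with $T\ge cj^\mu$ and $N\le j^M$. It has $x_i>Y$, for otherwise Lemmas 1(ii) and 3(i) would give $a_i\le C\log j$.

Let $f$ be the sum of these $\ell_i$ within one block, and put $\tau=(\log N)^2/Y$. By Lemmas 1(ii) and 3(ii), $f\le CT$ for $t\le\tau$ and $f\le Ne^{-Yt/4}$ for $t\ge\tau$. So (13) gives
$$\|f''\|_1\le j^C,\qquad\int|f''|e^{\alpha u}du\le C_\alpha T\tau^\alpha\quad(\alpha>0).$$

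For $r>1$, let $\zeta$ be the convolution of $(1+|u|)^{-r}$ with $\kappa(u/2)^2$. Then $\zeta\asymp(1+|u|)^{-r}$ and $\hat\zeta$ vanishes outside $[-1,1]$. Since $\int_{|v|\ge|u|}|v\kappa(v)|\,dv\le C\zeta(u)$, Taylor's formula gives
$$|f-f*\kappa_\Omega|\le C\Omega^{-2}\,|f''|*\zeta_\Omega .$$
By Lemma 5, the integrals of the right side against $Q$ and against $G$ differ negligibly.

For the integral against $G$, (A1) gives, for any fixed $\alpha>0$,
$$\int\zeta_\Omega(\log t-u)\,dG(t)\le C\big(e^{\beta u}+\Omega^{1-r}+\Omega e^{\alpha u}\big).$$
The first two terms cover $u\le\log t_0-1$, on splitting the integral at $|\log t-u|=1$. The third covers all larger $u$. Since $\tau\le j^{-c}$, we can take $\alpha$ and $r$ large enough to conclude that
$$\Big|\int(f-f*\kappa_\Omega)\,d(Q-G)\Big|\le Cj^{-2}T\tau^\beta+Cj^{-\nu-1}.$$
Now $T\tau^\beta=T^{1-\sigma/(1-\gamma)}(\log N)^{2\beta}$, with $\sigma>1-\gamma$ and $T\ge cj^\mu$. There are $O(\log j)$ blocks. By the choice of $\mu$ and $\sigma$, their total is $o(j^{-\nu})$. □

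**Theorem 1** *Assume (A1) and (A2). Let $0<\epsilon<1-\gamma$ and $0<\nu<1/(1-\gamma)$. Almost surely, for all large $n$,*
$$S(n^{1-\gamma-\epsilon})-(\log n)^{-\nu}\le L_n\le S(n^{1-\gamma+\epsilon})+(\log n)^{-\nu}.\tag{14}$$
*If also $K(G,G_0)<\infty$, then $K(G,G_n)\to0$ almost surely and, for all large $n$,*
$$\mathcal E(n^{1-\gamma+\epsilon})-(\log n)^{-\nu}\le K(G,G_n)\le\mathcal E(n^{1-\gamma-\epsilon})+(\log n)^{-\nu}.\tag{15}$$

*Proof* Since $\nu$ can be increased slightly, it is enough to obtain remainders $O((\log n)^{-\nu})$. Write $T_j$ and $D_j$ for $T$ and $D_{B_N}$ when $N=2^j$. Put
$$\lambda=2^{-(1-\gamma)/2},\qquad V_j=\sum_{l\le j}\lambda^{j-l}D_l.$$
By (10) and Lemma 1(i), $V_j\le\sum_{l\le j}D_l\le Cj$. Also by (10), for large $j$ and $2^j\le i\le n$,
$$L_n-L_i\ge\sum_{l:\,B_{2^l}\subset(i,n]}D_l-C2^{-\delta j/2}.\tag{16}$$

Fix $\eta>0$, and let $2^j\le n<2^{j+1}$ and $H(Q)\le e^{-\eta j}$. Split $\phi_n$ at the largest power of two not exceeding $j^{2\nu/\delta}$. Apply Lemma 6 before that point and (11) to the blocks after it. By the Cauchy–Schwarz inequality, $\sum_{l\le j}\sqrt{T_lD_l}\le C\sqrt{T_jV_j}$. So, for large $j$,
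$$\Big|\int\phi_n\,d(Q-G)\Big|\le C\big\{H(Q)\sqrt{T_jV_j}+T_jH(Q)^2+j^{-\nu}\big\}.\tag{17}$$

For the upper bound in (14), let $R=n^{1-\gamma+\epsilon}$ and take any $Q$. If $RH(Q)^2\ge L_n$, then $L_n\le K(Q,G_0)+RH(Q)^2$ at once. Otherwise $T_jH(Q)^2\le Cjn^{-\epsilon}$, and (17) gives
$$L_n\le\int\phi_n\,dQ+Cj^{-\nu}\le K(Q,G_0)+Cj^{-\nu}.$$
The last step uses $K(Q,G_n)\ge0$. Now take the infimum over $Q$.

For the lower bound, let $R=n^{1-\gamma-\epsilon}$ and $2^J\le n<2^{J+1}$. Let $j_1$ be the least $j$ with $T_j\ge R$. Both $j_1$ and $J-j_1$ are of order $J$.

For each $j_1\le j<J$, (9) provides an index $i\in[2^j,2^{j+1})$ with
$$T_jH(G_i)^2\le CD_j\le CV_j\le Cj.$$
Use $Q=G_i$ in (2), and then apply (17) to $\phi_i$. This gives
$$S(R)\le\int\phi_i\,dG_i+T_jH(G_i)^2\le L_i+CV_j+CJ^{-\nu}.$$
Put $U_j=\sum_{j<l<J}D_l$ and $d=S(R)-L_n-C_1J^{-\nu}$, with $C_1$ large. By (16),
$$d+U_j\le CV_j\qquad(j_1\le j<J).$$

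We iterate this inequality, in the manner of the hole-filling argument of Widman (1971). Suppose $d>0$ and set $Z_j=d+U_j+\lambda V_j$, so that $0<Z_j\le CV_j$. Since $V_j=\lambda V_{j-1}+D_j$,
$$Z_{j-1}-Z_j=D_j+\lambda V_{j-1}-\lambda V_j=(1-\lambda)V_j\ge cZ_j.$$
Hence
$$d\le Z_{J-1}\le(1+c)^{-(J-1-j_1)}Z_{j_1}\le CJe^{-cJ}.$$
Whatever the sign of $d$, then, $S(R)-L_n\le CJ^{-\nu}$. This proves (14).

If $K(G,G_0)<\infty$, subtracting (14) from it gives (15). It remains to show that $\mathcal E(R)\to0$. Let $Q_R$ attain (2) to within $1/R$. Then $H(Q_R)\to0$, so the Laplace transform of $Q_R$ tends to $F$, and $Q_R\to G$ weakly. Relative entropy is weakly lower semicontinuous, and so $\liminf S(R)\ge K(G,G_0)$. □

We now evaluate $\mathcal E$. Any choice of $Q$ in (2) bounds it from below. For upper bounds, let $f=\log(g/g_0)$ and let $\phi$ be any bounded function. The entropy inequality $K(Q,G_0)\ge\int\phi\,dQ-\int e^\phi dG_0+1$ gives
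$$\mathcal E(R)\le\int(f-\phi)\,dG+\int e^\phi dG_0-1+\sup_{Q:\,RH(Q)^2\le K(G,G_0)}\Big|\int\phi\,d(Q-G)\Big|.\tag{18}$$
The other $Q$ can be ignored because they do worse in (2) than $Q=G$.

**Theorem 2** *Assume (A1)–(A3) and let $G_0$ be a gamma distribution. Suppose $\Psi$ is regularly varying at infinity with index $-\alpha$, where $1<\alpha<1/(1-\gamma)$. Then, almost surely,*
$$K(G,G_n)\sim\Psi\Big(\frac{1-\gamma}{\pi}\log n\Big).$$

*Proof* The assumptions give $K(G,G_0)<\infty$. Put $\Omega=\pi^{-1}\log R$. We show that $\mathcal E(R)\sim\Psi(\Omega)$. The theorem then follows from (15), on taking $\nu>\alpha$ and letting $\epsilon\downarrow0$. As before, negligible means $O(\Omega^{-r})$ for every $r$. All cut-off functions are smooth and compactly supported, with values in $[0,1]$ and derivatives bounded uniformly in $\Omega$.

*Separating the rough part.* This step follows the idea of paralinearization (Bony 1981). Fix $0<h<\min\{1,(\alpha-1)/2\}$. Choose $s\in(h+1/2,\alpha/2)$ and $\eta\in(0,1/2)$ with $2s(1-\eta)+h/2>\alpha$, and put $\omega=\Omega^{1-\eta}$.

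Let $y(u)=\{e^ug(e^u)\}^{1/2}$. Then $dG=y^2du$ and $\Psi(\Omega)=\pi^{-1}\int_{|\xi|>\Omega}|\hat y|^2$, so $y$ belongs to the Sobolev space $W^{s,2}$.

Write $f=f_0+f_1$, with $f_0$ smooth and $f_1$ compactly supported. The function $y_0=ye^{-f_1/2}$ is smooth and positive. Hence the compactly supported function $e^{f_1/2}-1=(y-y_0)/y_0$ is in $W^{s,2}$. For $s>1/2$ this space is stable under composition with smooth functions vanishing at zero (Bahouri et al. 2011, Chap. 2). So $f_1\in W^{s,2}$, and by Sobolev embedding $f_1$ is Hölder of order $h$.

Take a cut-off $\chi$ equal to 1 on the support of $f_1$, and set
$$d=\chi\,(f_1-f_1*\kappa_\omega),\qquad\bar f=f-d,\qquad\bar y=ye^{-d/2},\qquad z=\bar y\,d/2.$$
Then
$$\|d\|_\infty\le C\omega^{-h}\le C\Omega^{-h/2},\qquad\|d\|_2\le C\omega^{-s},\qquad\Omega^{-h/2}\|d\|_2^2=o(\Psi(\Omega)).\tag{19}$$
Since $\bar f=f_0+\chi\,(f_1*\kappa_\omega)$, the $r$th derivatives of $\bar f$, $\bar y$ and $1/\bar y$ are $O(\omega^r)$ on compact sets. There $\bar y$ is also Hölder of order $h$, uniformly in $\Omega$.

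Outside a fixed compact set $\bar y=y$, whose derivatives there are square integrable by (A1) and (A3). So the Fourier tail of $\bar y$ beyond $c\Omega$ is negligible in $L_2$. Also $\|y-\bar y-z\|_2\le C\|d\|_\infty\|d\|_2$. By (19), for every fixed $c>0$,
$$\frac1\pi\int_{|\xi|>c\Omega}|\hat z|^2\,d\xi\sim\Psi(c\Omega).\tag{20}$$

*Upper bound.* Fix a small $\epsilon>0$. Obtain $z_1$ from $z$ by an even Fourier cut-off, dilated with $\Omega$, which is 1 for $|\xi|\le(1-3\epsilon)\Omega$ and 0 for $|\xi|\ge(1-2\epsilon)\Omega$. Let $\chi_1$ be a fixed cut-off equal to 1 on the support of $\chi$. Let $\chi_2$ be 1 for $|u|\le B\log\Omega$ and 0 for $|u|\ge B\log\Omega+1$, where $B$ is a large constant. In (18) take
$$\phi=\chi_2\bar f+2\chi_1z_1/\bar y .$$

The $r$th derivatives of $\chi_2\bar f$ and $\chi_1/\bar y$ have $L_1$ norms $O(\Omega^{B+1}\omega^r)$. Their Fourier transforms therefore have negligible $L_1$ tails beyond $\epsilon\Omega$. It follows that $\int_{|\xi|>(1-\epsilon)\Omega}|\hat\phi|$ is negligible. Since $H(Q)\le Ce^{-\pi\Omega/2}$ in (18), Lemma 5 at frequency $(1-\epsilon)\Omega$ shows that the supremum there is negligible.

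The rest of (18) is $\int(f-\phi+e^{\phi-f}-1)\,dG$, where
$$f-\phi=(1-\chi_2)f+2\chi_1(z-z_1)/\bar y .$$
For large $\Omega$ these two terms have disjoint supports. The set $E=\{|u|>B\log\Omega\}$ contributes at most $\int_E(|f|+1)\,dG+G_0(E)$, which is $o(\Psi(\Omega))$ for large $B$. The second term tends to zero uniformly, and $y/\bar y\to1$ uniformly, so it contributes at most $(2+o(1))\|z-z_1\|_2^2$. By (20),
$$\mathcal E(R)\le(1+o(1))\,\Psi((1-3\epsilon)\Omega).$$

*Lower bound.* Let $\psi$ be the function
$$\frac{\sin\{(1+2\epsilon)\Omega u\}}{\pi u}\,e^{-\Omega u^2/(2B)},$$
truncated to $|u|\le B$ and normalized to have integral 1. Before truncation, its Fourier transform is the indicator of $|\xi|\le(1+2\epsilon)\Omega$ convolved with the normal density of variance $\Omega/B$. Take $B=B(\epsilon)$ large. The normal tail bound then gives the following, each up to an error $O(R^{-2})$:

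- $\hat\psi(\xi)\in[0,1]$ for real $\xi$;
- $\hat\psi(\xi)=0$ for real $\xi$ with $|\xi|\ge(1+3\epsilon)\Omega$;
- $\hat\psi(\xi)=1$ for complex $\xi$ with $|\mathrm{Re}\,\xi|\le(1+\epsilon)\Omega$ and $|\mathrm{Im}\,\xi|\le1+\beta$.

Put $\Delta=2\{\bar yz-(\bar yz)*\psi\}$. It has integral zero and support in a fixed compact set. Since $\|\psi\|_1=O(\log\Omega)$, (19) gives $\|\Delta\|_\infty\to0$. So $dQ=(y^2-\Delta)\,du$ is a probability distribution for large $\Omega$.

Plancherel's identity for the Mellin transform gives, for $b>0$,
$$\int(p_Q-p)^2x^{2b-1}dx=\frac1{2\pi}\int|\Gamma(b+\mathrm i\xi)|^2\,|\hat\Delta(\xi+\mathrm i(1-b))|^2\,d\xi .$$
Take $b=1/2$ and $b=1+\beta/2$. On these lines $\hat\Delta$ is bounded, and it is $O(R^{-2})$ for $|\xi|\le(1+\epsilon)\Omega$. Also $|\Gamma(b+\mathrm i\xi)|^2\le C(1+|\xi|)^{2b}e^{-\pi|\xi|}$. By (6),
$$H(Q)^2\le\int\frac{(p_Q-p)^2}{p}\,dx\le\Omega^CR^{-1-\epsilon},$$
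so $RH(Q)^2$ is negligible.

Next,
$$K(G,G_0)-K(Q,G_0)=\int(\bar f+d)\,\Delta\,du-K(Q,G).$$
The integral of $\bar f\Delta$ is negligible, by Parseval's identity after multiplying $\bar f$ by a fixed cut-off. Put $z_2=z-z*\psi$, so that $\|z_2\|_2^2=O(\Psi(\Omega))$ by (20). The Hölder bound on $\bar y$ gives
$$\|\Delta-2\bar yz_2\|_2\le C\|z\|_2\int|v|^h|\psi(v)|\,dv\le C\Omega^{-h/2}\|d\|_2 .$$
Also $K(Q,G)=(\frac12+o(1))\int\Delta^2/\bar y^2\,du$. Using (19), we obtain
$$\mathcal E(R)\ge4\int zz_2\,du-2\|z_2\|_2^2+o(\Psi(\Omega))=\frac1\pi\int(1-\hat\psi^2)|\hat z|^2d\xi+o(\Psi(\Omega)).$$
By (20), this is at least $(1+o(1))\Psi((1+3\epsilon)\Omega)$. Letting $\epsilon\downarrow0$ in the two bounds completes the proof. □

When $G$ is itself a gamma distribution, we can take $d=z=0$ and $\phi=\chi_2f$ in the upper bound. As $B$ is arbitrary, $\mathcal E(R)$ is then negligible, which is the claim used in Example 3.

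**Theorem 3** *Let $G$ be uniform on $(0,1)$, let $G_0$ be a gamma distribution, and assume (A2). There are non-random constants $c,C>0$ such that, almost surely, for all large $n$,*
$$c\,(\log n)^{-2}\le K(G,G_n)\le C\,(\log n)^{-2}.$$

*Proof* Here (A1) holds with $\beta=1$, and $K(G,G_0)<\infty$. By (15) with $\nu=3$, it is enough to show that $\mathcal E(R)\asymp(\log R)^{-2}$.

For the upper bound, let $m=\lfloor c_1\log R\rfloor$ with $c_1$ small. Let $v(t)$ be the affine function of $e^{-t}$ with $v(0)=-1$ and $v(1)=1$. Put $P=\{U_{m-1}(v)/m\}^2$, where now $U_{m-1}(\cos\theta)=\sin m\theta/\sin\theta$ is the Chebyshev polynomial of the second kind.

On $(0,1)$ we have $P\le\min\{1,(m\sin\theta)^{-2}\}$, and so $\int_0^1P^2dt\le Cm^{-2}$. For $t>1$, the identity
$$U_{m-1}(\cosh\theta)=\sum_{l=0}^{m-1}\cosh\{(m-1-2l)\theta\}$$
gives $P\ge cm^2\min(t-1,1)$. Moreover, $P$ is a polynomial in $e^{-t}$ whose coefficients have absolute sum at most $C^m$. The Laplace transforms of $Q$ and $G$ differ by at most $2H(Q)$, so $|\int P\,d(Q-G)|\le2C^mH(Q)$.

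In (18) take $\phi=-\chi\log g_0-P$. Here $\chi$ is a cut-off which is 1 for $-B\log m\le u\le0$ and vanishes at distance 1 from that interval. For small $c_1$, the last bound and Lemma 5, applied to $\chi\log g_0$ at frequency $m$, make the supremum in (18) $O(m^{-3})$. For large $B$, the range $t<m^{-B}$ also contributes $O(m^{-3})$. What remains is at most
$$\frac12\int_0^1P^2dt+C\int_1^\infty e^{-P}dG_0\le Cm^{-2}.$$

For the lower bound, let $m=\lceil C_1\log R\rceil$ with $C_1$ large. Let $P_l$ be the Legendre polynomials in $t$ on the interval $[1/2,\,1+1/(32m^2)]$, normalized to equal 1 at its right end. On that interval put
$$\Pi=\sum_{l=m}^{2m}(2l+1)P_l\Big/\sum_{l=m}^{2m}(2l+1),$$
and put $\Pi=0$ elsewhere. Then $|\Pi|\le1$ and $\int\Pi^2dt\le Cm^{-2}$. Markov's inequality for polynomials bounds $|d\Pi/dt|$ by $16m^2$ on the interval, so $\Pi\ge1/2$ on the part to the right of 1.

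Let $Q$ have density $q=\mathbf 1_{(0,1)}+\epsilon\Pi$, with $0<\epsilon<1$. The function $\Pi$ is orthogonal to all polynomials of degree less than $m$. In a fixed complex neighbourhood of the interval, $\log g_0$ and $k(x|\cdot)$ are analytic, and $|k(x|\cdot)|\le Ce^{-x/4}$. Polynomial approximation of these functions converges geometrically, so
$$\Big|\int\Pi\log g_0\,dt\Big|\le Ce^{-cm},\qquad|p_Q(x)-p(x)|\le Ce^{-cm}e^{-x/4}.$$
For large $C_1$ it follows that $RH(Q)^2=O(m^{-3})$, and so
$$\mathcal E(R)\ge-\int q\log q\,dt-O(m^{-3}).$$
On $(0,1)$ we have $q\log q\le\epsilon\Pi+\epsilon^2\Pi^2$, and $\int_0^1\Pi\,dt\le0$. On the part of the interval to the right of 1, $q\log q\le\frac12\epsilon\log\epsilon$. Therefore
$$\int q\log q\,dt\le\Big(C\epsilon^2+\frac{\epsilon\log\epsilon}{64}\Big)m^{-2}.$$
The bracket is negative for a small fixed $\epsilon$, which completes the proof. □

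## 6 Discussion

Under (A1) and (A2), the information gained by the recursion follows the deterministic functional (2), with a penalty of about $\sum_{i\le n}w_i$. When the initial divergence is finite, this strengthens weak convergence to convergence in relative entropy, and bounds the error on both sides. For the targets of Theorems 2 and 3 the two sides match. In Example 1, for instance, squaring the number of draws asymptotically divides the error by eight. These are limit statements, and since they involve $\log n$ they need not be accurate at moderate sample sizes.

Our assumptions and those of Walker (2017) are not nested. We do not need $\mathrm E\,x_1<\infty$, and (14) does not need $G\ll G_0$. We do need power weights with $2/3<\gamma<1$, a finite mean, and power behaviour at the origin. The last two exclude the positive stable laws, and the last excludes a single point mass. The condition $\gamma>2/3$ enters through Lemmas 2 and 4, and the limit $1/(1-\gamma)$ on the remainder exponent comes from the large early draws in Lemma 6. We have not shown that either is necessary.
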